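\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{deff}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}

\newcommand{\tr}{\mathsf{T}}
\newcommand{\hP}{{\hat P}}
\newcommand{\hQ}{{\hat Q}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\Zf}{\mathcal{Z}_{\mathrm f}}
\newcommand{\Vf}{V_{\mathrm f}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ss}{\mathcal{S}}

\title{A Short Proof of Local Exponential Stability for\\
Input-Constrained Koopman MPC with Small Prediction Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koopman Model Predictive Control (MPC) steers a nonlinear plant by optimizing
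over a linear model of a lifted state. For input constraints and LQR-based
terminal ingredients, Shang, Cort\'es, and Zheng showed that the closed loop is
locally exponentially stable and that a prescribed sublevel set of the value
function is a region of attraction. Their theorem requires the lifting function
and the one-step prediction error to be bounded by multiples of the state norm,
the latter by a small multiple. This paper gives a short, self-contained proof.
It rests on one inequality: adding a step to the horizon absorbs a small
perturbation of the initial state, at a price that is linear in the perturbation
once we take the square root of the cost. The upper bound on the value function,
recursive feasibility, and geometric decay all follow, with explicit constants.
Like the original proof, ours needs the terminal controller to satisfy the input
constraint on the terminal set. We correct an eigenvalue in the design rule that
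is meant to ensure this.
\end{abstract}

\section{Introduction}

Model Predictive Control (MPC) computes each input by planning over a finite
horizon. The classical way to make it stabilizing is to add a terminal cost and a
terminal set \citep{mayne2000,rawlings2017}. For a nonlinear plant, the planning
problem is usually nonconvex. Koopman MPC \citep{korda2018} avoids this by
planning with a linear model of a lifted state. Since this model is rarely exact,
a stability proof has to account for its prediction error.

Early guarantees under such errors concern constraint satisfaction
\citep{zhang2022}, input-to-state stability \citep{dejong2024}, and practical
asymptotic stability \citep{worthmann2024}. \citet[Theorem~4]{shang2025} obtained
\emph{local exponential stability} for input-constrained Koopman MPC when the
lifting function is Lipschitz at the origin and the error is at most a small
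multiple of the state norm. They also showed that a prescribed sublevel set of the
value function, lying in the region where these bounds hold, is a \emph{region of
attraction}. Related theorems for nonlinear prediction models are due to
\citet{kuntz2026} and \citet{schimperna2025}.

The proof of \citet{shang2025} has several layers. It first collects properties of
linear MPC: continuity of the value function, quadratic bounds, nominal
feasibility, and nominal descent. It then carries out two perturbation analyses,
one for the terminal constraint and one for the cost. Both expand a quadratic form
and estimate the cross terms through bounds on the optimal inputs and the
predicted state. In this paper, we replace these layers by a single inequality.

Our results are as follows. Let $W_k$ be the square root of the optimal cost with
horizon $k$, with $W_k=+\infty$ at infeasible states. For the terminal design of
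Section~\ref{sec:terminal} and all sufficiently small $e$,
Lemma~\ref{lem:mono} gives
\[
  W_{k+1}(z+e)\le W_k(z)+\mathrm{const}\cdot\|e\| ,
\]
where the constant and the allowed size of $e$ depend on $k$ but not on $z$. With
$e=0$, this bounds the value function from above. With $e$ equal to the prediction
error, it gives feasibility and descent at once. This proves the theorem of
\citet{shang2025} on the same sublevel sets and for every horizon, with an explicit
error threshold and decay rate (Theorem~\ref{thm:main}). The case $e=0$ of the
inequality is classical, and the square root of the value function has been used as
a Lyapunov function by \citet{liao2022}. Remark~\ref{rem:comparison} details what
we owe to earlier work.

One point in the original design needs a correction. The terminal controller must
satisfy the input constraint on the terminal set. The rule given for this purpose
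uses the largest eigenvalue of the input weight where the smallest is needed. If
the rule is read literally, local exponential stability still holds
(Corollary~\ref{cor:local}), but the claim about the region of attraction can fail
(Example~\ref{ex:level}).

Section~\ref{sec:prelim} describes the controller and the assumptions.
Section~\ref{sec:main} contains the whole proof of Theorem~\ref{thm:main}, and
Section~\ref{sec:concl} concludes. Appendix~\ref{app:level} treats the uncorrected
rule.

\section{Preliminaries and Problem Statement}
\label{sec:prelim}

The plant is $x_{t+1}=f(x_t,u_t)$, with state $x_t\in\mathbb R^n$ and input
$u_t\in\U\subseteq\mathbb R^m$. We write $\B_r$ for the closed Euclidean ball of
radius $r$ about the origin. For a matrix $H\succ0$, we set
$\|z\|_H=(z^\tr Hz)^{1/2}$, and $\lambda_H$ and $\sigma_H$ denote its smallest and
largest eigenvalues.

\subsection{Exponential stability}

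\begin{deff}
A closed-loop system is \emph{locally exponentially stable} if there are $c>0$ and
$q\in(0,1)$ such that $\|x_t\|\le c\,q^t\|x_0\|$ for all $t\ge0$ and all $x_0$ in
some neighborhood of the origin. A set is a \emph{region of attraction} (ROA) if
every trajectory that starts in it is defined for all $t\ge 0$ and tends to the
origin.
\end{deff}

\subsection{Koopman linearization and Koopman MPC}

We are given a lifting function $\Psi:\mathbb R^n\to\mathbb R^{n_z}$ and model
matrices $A,B,C$. The stage cost is $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ with
$Q,R\succ0$. For a horizon $k\ge0$, a lifted state $z$, and inputs
$\ub=(u_0,\dots,u_{k-1})\in(\mathbb R^m)^k$, define the prediction and its cost by
\begin{equation}\label{eq:cost}
  z_0=z,\qquad z_{i+1}=Az_i+Bu_i,\qquad
  V_k(z,\ub)=\sum_{i=0}^{k-1}\ell(Cz_i,u_i)+\Vf(z_k).
\end{equation}
We call $\ub$ \emph{feasible for $z$} if $\ub\in\U^k$ and $z_k\in\Zf$. The terminal
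cost $\Vf$ and the terminal set $\Zf$ are specified in Section~\ref{sec:terminal}.
The value function is
\begin{equation}\label{eq:mpc}
  V_k^*(z)=\inf\{V_k(z,\ub)\mid \ub\text{ is feasible for }z\},
  \qquad \inf\emptyset=+\infty .
\end{equation}
In particular, $V_0^*$ equals $\Vf$ on $\Zf$ and $+\infty$ elsewhere. As in
\citet[Theorem~4]{shang2025}, there is no further state constraint.

Fix a horizon $N\ge1$. When $V_N^*(z)<\infty$, the MPC law $\kappa(z)$ is the first
input of a minimizer in \eqref{eq:mpc} with $k=N$. The existence of this minimizer
is part of the definition of the controller, and is automatic if $\U$ is closed.
The closed loop is
\begin{equation}\label{eq:closed}
  x^+=f\big(x,\kappa(\Psi(x))\big).
\end{equation}

\subsection{Problem statement}

We work under two assumptions.

\begin{assum}\label{as:lift}
We have $C\Psi(x)=x$ for all $x$, and there are $r_\psi,L_\psi>0$ such that
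$\|\Psi(x)\|\le L_\psi\|x\|$ on $\B_{r_\psi}$.
\end{assum}

\begin{assum}\label{as:error}
There are $r,L>0$ such that the closed-loop prediction error
\[
  e_{\mathrm{cl}}(x):=\Psi(x^+)-A\Psi(x)-B\kappa(\Psi(x))
\]
satisfies $\|e_{\mathrm{cl}}(x)\|\le L\|x\|$ at every $x\in\B_r$ with
$V_N^*(\Psi(x))<\infty$.
\end{assum}

Let $\hat r=\min\{r_\psi,r\}$, fix any $\rho\in(0,\lambda_Q\hat r^2]$, and set
\begin{equation}\label{eq:S}
  \Ss=\{x\in\mathbb R^n\mid V_N^*(\Psi(x))<\rho\}.
\end{equation}
The goal is to find $\delta>0$, independent of $f$ and $L$, such that $L\le\delta$
makes \eqref{eq:closed} locally exponentially stable with $\Ss$ as an ROA.

Both assumptions are among the hypotheses of \citet[Theorem~4]{shang2025}. That
theorem also takes $(A,B)$ stabilizable and $(A,C)$ observable, so that the lifted
linear quadratic regulator (LQR) supplies a stabilizing gain. We allow any
stabilizing gain. We will not use its hypotheses that $f$ is continuously
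differentiable, that $\Psi$ is continuous, or that $\U$ is convex and bounded.

\section{Stabilizing Koopman MPC}
\label{sec:main}

We first recall the terminal design, then prove the key inequality, and finally
apply it twice.

\subsection{The terminal ingredients}
\label{sec:terminal}

Let $K$ be a gain for which $A_K=A+BK$ is Schur stable. Following
\citet{shang2025}, we use these ingredients.
\begin{itemize}
\item \textbf{Terminal cost}: Take $\hQ\succ0$ with
$\hQ\succeq C^\tr QC+K^\tr RK$, let $\hP\succ0$ solve
$\hP=A_K^\tr\hP A_K+\hQ$, and set $\Vf(z)=\|z\|_\hP^2$.
\item \textbf{Terminal set}: Take $\Zf=\{z\mid\Vf(z)\le\tau\}$, where $\tau>0$ is
such that
\begin{equation}\label{eq:admissible}
  Kz\in\U\quad\text{for all }z\in\Zf .
\end{equation}
\end{itemize}
Condition \eqref{eq:admissible} holds whenever
$\sqrt{\tau/\lambda_R}\,\B_1\subseteq\U$, because
$\lambda_R\|Kz\|^2\le\|z\|_\hQ^2\le\|z\|_\hP^2$. The identity
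$\|A_Kz\|_\hP^2=\|z\|_\hP^2-\|z\|_\hQ^2$ shows that
\begin{equation}\label{eq:terminal}
  \ell(Cz,Kz)+\Vf(A_Kz)\le\Vf(z)\quad\text{for all }z,
  \qquad\text{and}\qquad
  \theta:=\max_{\|z\|_\hP=1}\|A_Kz\|_\hP<1 .
\end{equation}

\subsection{Perturbed monotonicity of the value function}

Put $J_k=\sqrt{V_k}$ and $W_k=\sqrt{V_k^*}$. The number $J_k(z,\ub)$ is the
Euclidean length of the vector
\[
  \big(Q^{1/2}Cz_0,\;R^{1/2}u_0,\;\dots,\;Q^{1/2}Cz_{k-1},\;R^{1/2}u_{k-1},\;
  \hP^{1/2}z_k\big),
\]
which depends linearly on $(z,\ub)$. Hence $J_k$ is a seminorm in $(z,\ub)$.

\begin{lem}[Perturbed monotonicity]\label{lem:mono}
Consider the terminal ingredients of Section~\ref{sec:terminal}. Let $k\ge0$ and
$z,e\in\mathbb R^{n_z}$. If $J_{k+1}(e,0)\le(1-\theta)\sqrt\tau$, then
\[
  W_{k+1}(z+e)\le W_k(z)+J_{k+1}(e,0).
\]
\end{lem}

\begin{proof}
Let $\ub\in\U^k$ be feasible for $z$, with final state $z_k$, and put
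$\vb=(\ub,Kz_k)$. By \eqref{eq:admissible}, $\vb\in\U^{k+1}$. The inputs $\vb$ drive
$z+e$ to $A_Kz_k+A^{k+1}e$, and
\[
  \|A_Kz_k+A^{k+1}e\|_\hP\le\theta\sqrt\tau+J_{k+1}(e,0)\le\sqrt\tau .
\]
So $\vb$ is feasible for $z+e$. By the triangle inequality and \eqref{eq:terminal},
\[
  W_{k+1}(z+e)\le J_{k+1}(z,\vb)+J_{k+1}(e,0)\le J_k(z,\ub)+J_{k+1}(e,0).
\]
Now take the infimum over $\ub$.
\end{proof}

\subsection{Local exponential stability}

Define the positive constants
\[
  a=\sqrt{\lambda_Q},\qquad
  b=L_\psi\sqrt{\sigma_\hP\max\{1,\rho/\tau\}},\qquad
  M=\max_{\|e\|=1}J_N(e,0).
\]

\begin{thm}\label{thm:main}
Consider the Koopman MPC with the terminal ingredients of
Section~\ref{sec:terminal}, including \eqref{eq:admissible}. Let
Assumptions~\ref{as:lift} and~\ref{as:error} hold, let
$\rho\in(0,\lambda_Q\hat r^2]$, and suppose that
\[
  L\le\delta:=\frac1M\min\Big\{(1-\theta)\,a\sqrt{\tau/\rho},\ \frac{a^2}{4b}\Big\}.
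\]
Then the set $\Ss$ in \eqref{eq:S} is a neighborhood of the origin and is invariant
under \eqref{eq:closed}, so the MPC problem stays feasible. Moreover,
$q:=1-a^2/(4b^2)$ lies in $(0,1)$, and
\[
  \|x_t\|\le\frac ba\,q^t\,\|x_0\|\qquad\text{for all }x_0\in\Ss,\ t\ge0 .
\]
In particular, \eqref{eq:closed} is locally exponentially stable and $\Ss$ is an
ROA.
\end{thm}

\begin{proof}
Write $w(x)=W_N(\Psi(x))$, so that $\Ss=\{w<\sqrt\rho\}$. The first stage cost gives
$w(x)\ge a\|x\|$. Hence $\|x\|<\sqrt\rho/a\le\hat r$ on $\Ss$, and both assumptions
apply there.

\emph{Upper bound.} Lemma~\ref{lem:mono} with $e=0$ gives $W_N\le\dots\le W_0$. If
$x\in\B_{r_\psi}$ and $b\|x\|<\sqrt\rho$, then
\[
  \|\Psi(x)\|_\hP\le b\|x\|\min\{1,\sqrt{\tau/\rho}\}<\sqrt\tau,
  \quad\text{so}\quad
  w(x)\le W_0(\Psi(x))=\|\Psi(x)\|_\hP\le b\|x\| .
\]
These points therefore lie in $\Ss$, and they form a neighborhood of the origin.
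Every other $x\in\Ss$ has $w(x)<\sqrt\rho\le b\|x\|$. Thus
\begin{equation}\label{eq:sandwich}
  a\|x\|\le w(x)\le b\|x\|\qquad\text{on }\Ss .
\end{equation}
This also shows that $a\le b$, and so $q\in(0,1)$.

\emph{Feasibility and descent.} Let $x\in\Ss$. Then $\Psi(x^+)=\bar z^++e$, where
$\bar z^+=A\Psi(x)+B\kappa(\Psi(x))$ and $e=e_{\mathrm{cl}}(x)$. Deleting the first
input of the optimal sequence leaves a sequence of length $N-1$ that is feasible for
$\bar z^+$. Hence
\[
  W_{N-1}(\bar z^+)\le\sqrt{w(x)^2-a^2\|x\|^2}\le w(x)-\frac{a^2}{2b}\|x\| ,
\]
where the last step follows by squaring and using \eqref{eq:sandwich}. Since
$J_N(e,0)\le M\delta\|x\|\le(1-\theta)\sqrt\tau$, Lemma~\ref{lem:mono} applies with
$k=N-1$ and gives
\[
  w(x^+)\le W_{N-1}(\bar z^+)+M\delta\|x\|
  \le w(x)-\frac{a^2}{4b}\|x\|\le q\,w(x).
\]
So $x^+\in\Ss$. Iterating and using \eqref{eq:sandwich}, we get
$a\|x_t\|\le w(x_t)\le q^tw(x_0)\le b\,q^t\|x_0\|$.
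\end{proof}

Condition \eqref{eq:admissible} is asserted in \citet[Proposition~1]{shang2025} and
is used in the proof of their Theorem~4. They derive it from the rule
$\sqrt{\tau/\sigma_R}\,\B_1\subseteq\U$, where their Appendix~A.5 takes $\sigma_R$ to
be the largest eigenvalue of $R$. The derivation is valid with $\lambda_R$ in place
of $\sigma_R$. The two rules agree when $R$ is a multiple of the identity, as in
their experiments. In general, the rule with $\sigma_R$ does not make $\Ss$ an ROA,
even for an exact model (Example~\ref{ex:level}). The local conclusion, however,
does not depend on how $\tau$ is chosen.

\begin{cor}\label{cor:local}
Let Assumptions~\ref{as:lift} and~\ref{as:error} hold, and let
$0\in\operatorname{int}\U$. Use the terminal ingredients of
Section~\ref{sec:terminal} with any $\tau>0$, whether or not \eqref{eq:admissible}
holds. Then there is $\delta'>0$, independent of $f$ and $L$, such that
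\eqref{eq:closed} is locally exponentially stable if $L\le\delta'$.
\end{cor}

The reason is that the controller does not depend on $\tau$ near the origin; see
Appendix~\ref{app:cor}.

\begin{rem}[Comparison with existing proofs]\label{rem:comparison}
The proof in \citet{shang2025} goes through their Propositions~1--3 and Lemmas~1, 3,
and~4. The argument above invokes none of them, and it dispenses with four of their
steps:
\begin{itemize}
\item continuity of $V_N^*$ and a quadratic bound on the whole feasible set;
\item the bounds on the first optimal input, the shifted input sequence, and the
nominal successor;
\item the two expansions of quadratic forms in the stacked prediction matrices;
\item the case distinction according to whether the terminal cost is below $\tau/2$.
\end{itemize}
Feasibility at the true successor is simply the statement $w(x^+)<\infty$.
\citet{schimperna2025} treat nonlinear surrogates with tightened state constraints.
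Their proof also estimates cross terms one by one and splits the terminal argument
into two cases. \citet{abuduweili2026} give a spectral criterion for local
stability. It requires a differentiable lifting and inactive constraints, and does
not address attraction from all of $\Ss$.

The ingredients of our proof have earlier sources. Appending the terminal control,
the resulting monotonicity $V_{k+1}^*\le V_k^*$, and extending an upper bound beyond
the terminal set are classical \citep{mayne2000,rawlings2017}. Using the contraction
of the terminal set to absorb a disturbance is a standard idea in the study of
inherent robustness \citep{yu2014,allan2017}. The closest technique is that of
\citet[Lemma~3 and Theorem~3]{liao2022}. For linear MPC \emph{without} a terminal
constraint, they show, in our notation, that $|W_N(z+e)-W_N(z)|\le J_N(e,0)$, and
they deduce input-to-state stability. With a terminal constraint this estimate fails
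in general, since $z+e$ can be infeasible when $z$ is feasible. Our observation is
that its one-sided form survives for small $e$ if the two horizons differ by one,
and that this form alone carries the whole theorem. \hfill$\square$
\end{rem}

\section{Conclusions}
\label{sec:concl}

We have derived the stability theorem of \citet{shang2025} for input-constrained
Koopman MPC from one perturbed monotonicity inequality. The proof needs a lifting
that retains the state and is Lipschitz at the origin, a small proportional
prediction error, and terminal ingredients whose controller respects the input
constraint. It yields an explicit exponential bound on the entire prescribed
sublevel set. We have not treated state constraints. Our threshold also depends on
the horizon through $M$, which can grow exponentially when $A$ is unstable.
\citet{moldenhauer2026} obtain thresholds that are uniform in the horizon for MPC
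without terminal ingredients, and an equally short proof of such a bound in the
present setting would be of interest.

\appendix

\section{Technical details on the terminal level}
\label{app:level}

This appendix concerns levels $\tau$ that may violate \eqref{eq:admissible}. It is
not needed for Theorem~\ref{thm:main}.

\subsection{Proof of Corollary~\ref{cor:local}}
\label{app:cor}

Choose $0<\tau'\le\min\{\tau,\lambda_Q\hat r^2\}$ with
$\sqrt{\tau'/\lambda_R}\,\B_1\subseteq\U$, so that the level $\tau'$ satisfies
\eqref{eq:admissible}. Any input sequence with $V_N(z,\ub)<\tau'$ has
$\Vf(z_N)<\tau'$, and thus meets the terminal constraint at both levels $\tau$ and
$\tau'$. The two MPC problems therefore have the same sublevel set
$\{x\mid V_N^*(\Psi(x))<\tau'\}$, with the same values and minimizers on it. The
proof of Theorem~\ref{thm:main} uses the controller and Assumption~\ref{as:error}
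only on the sublevel set. Applying it with both $\tau$ and $\rho$ replaced by $\tau'$
proves the claim. \hfill$\square$

\subsection{The largest eigenvalue does not suffice}

\begin{exam}\label{ex:level}
Consider the scalar plant $x^+=2x+u^{(1)}$ with input $u=(u^{(1)},u^{(2)})$ in the
closed unit disc $\U$. The lifting $\Psi(x)=x$ with $A=2$, $B=[1\ \ 0]$, and $C=1$ is
exact, so the error bound holds for every $L>0$. Take $N=1$, $Q=4$, and
$R=\operatorname{diag}(5,20)$. The Riccati equation $P=4+4P-4P^2/(5+P)$ has the
positive solution $P=20$. The LQR gain is $K=(-8/5,\,0)^\tr$, and $A_K=2/5$. The
choice $\hQ=Q+K^\tr RK=84/5$ gives $\hP=20$.

The level $\tau=20$ satisfies $\sqrt{\tau/\sigma_R}\,\B_1=\U$ and gives $\Zf=[-1,1]$.
At $x=1$, the only feasible input is $u=(-1,0)$. Hence $x^+=1$ and
$V_1^*(1)=4+5+20=29$. With $r=r_\psi=3$ and $\rho=30\le\lambda_Q\hat r^2$, the set
$\Ss$ contains the closed-loop equilibrium $x=1$, so it is not an ROA.
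\hfill$\square$
\end{exam}

\end{document}
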